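# The Cost of Forgetting in Muon$^p$: Fractional Spectral Powers without the Initial Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon approximates the polar factor of $G=USV^\top$ by composing odd polynomials, each of which sees only the previous iterate. Dong and Sawin proved that no fixed polynomial can be iterated in this way to obtain $US^pV^\top$, so their optimizer Muon$^p$ feeds $G$ into every step. We determine what this memory is worth when the polynomials may change from step to step.

Fix $p\in(0,1)$ and work in exact arithmetic. We prove that $\Theta(\log^2(1/\varepsilon))$ memoryless odd steps of degree at most five are necessary and sufficient to reach spectral-norm error $\varepsilon$ for all $\|G\|\le1$. With memory and rational $p$, the optimal number of bounded-degree steps is $\Theta(\log(1/\varepsilon))$.

The lower bound comes from a sharp theorem in approximation theory. Among real rational functions of any degree that are within $\varepsilon$ of $x^p$ on $[0,1]$, the least number of distinct critical values is asymptotic to $\log^2(1/\varepsilon)/(2\pi^2p)$. Consequently, composing univariate rational functions cannot improve even the constant in the exponent of Stahl's rate $e^{-2\pi\sqrt{pn}}$, when $n$ is the sum of the degrees, each reduced by one.

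## 1 Introduction

Muon [10] turns a gradient $G=USV^\top$ into an approximation of $UV^\top$ by a short Newton–Schulz loop. Each pass applies an odd polynomial to the current matrix and discards its input. Muon$^p$ [4] targets $US^pV^\top$ instead. Its authors show that iterating one univariate polynomial cannot converge to this target. They conclude that the initial matrix has to be remembered, and they build bivariate recurrences that do so.

Their obstruction is that a nonlinear polynomial has only finitely many fixed points. It does not apply when the coefficients change between steps, as they do in Polar Express [1]. Could a new table of coefficients make Muon's own loop compute a fractional power, and how many steps would it take?

We answer this up to a constant factor. Memory is not needed for convergence, but giving it up squares the number of steps. The table counts bounded-degree steps for fixed $p$ and small $\varepsilon,\delta$.

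| | Error $\varepsilon$ on $[0,1]$ | Relative error $\varepsilon$ on $[\delta,1]$ |
|---|---|---|
| Algorithm 1 of [4], $p=1/3$ | $\Omega(\varepsilon^{-2})$ | |
| **No memory, degree $\le5$** | $\Theta(\log^2\frac1\varepsilon)$ | $\Omega(\log\frac1\delta\cdot\log\frac1\varepsilon)$ |
| Memory, rational $p$ (classical) | $\Theta(\log\frac1\varepsilon)$ | $O(\log\frac1\delta+\log\log\frac1\varepsilon)$ |

The usual lower bound compares degrees. Since $N$ steps can produce a degree exponential in $N$, it gives only $N=\Omega(\log(1/\varepsilon))$, and it cannot tell whether memory is used. We count *distinct critical values* instead. Under composition, degrees multiply, while the numbers of critical values at most add.

**Contributions.**

- We prove an $\Omega(\log^2(1/\varepsilon))$ lower bound, with an explicit constant, for all memoryless schedules of bounded degree (Theorem 2.1).
- We match its order with a schedule made of one cubic and one quintic, each repeated (Theorem 3.1).
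- We show that, without memory, the costs of conditioning and of accuracy multiply (Theorem 2.2). For the polar factor they add.
- We find the exact asymptotic number of critical values needed to approximate $x^p$ (Theorem 2.3). This extends the lower bound to steps that use matrix inverses.

## 2 Fractional powers without memory

**The computational problem.** Throughout, $p\in(0,1)$ is a fixed real number, logarithms are natural, and arithmetic is exact. A *memoryless schedule* is a list of odd real polynomials $f_1,\dots,f_N$ of degrees $d_1,\dots,d_N$. The coefficients may depend on $p$ and on the accuracy sought, but not on $G$. The schedule computes
$$G_j=US_jV^\top,\qquad S_0=S,\quad S_j=f_j(S_{j-1}).$$
A step of bounded degree costs a bounded number of matrix products. The output is $UF(S)V^\top$, where $F=f_N\circ\dots\circ f_1$. Its worst spectral-norm error over $\|G\|\le1$ is $\max_{[0,1]}|F(x)-x^p|$, which we call the error of the schedule.

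**Theorem 2.1 (The cost of forgetting).** *As $\varepsilon\to0$:*

1. *Every memoryless schedule with error at most $\varepsilon$ satisfies*
$$\sum_{j=1}^N(d_j-1)\ge\Big(\frac{2}{\pi^2p}-o(1)\Big)\log^2\frac1\varepsilon .$$
*In particular, steps of degree at most five require $N\ge\big(\frac1{2\pi^2p}-o(1)\big)\log^2\frac1\varepsilon$.*
2. *Some memoryless schedule of $O(\log^2\frac1\varepsilon)$ cubic and quintic steps has error at most $\varepsilon$.*

The cost remains when the singular values are bounded away from zero.

**Theorem 2.2 (Conditioning and accuracy multiply).** *For each $\eta>0$ there is $\varepsilon_0=\varepsilon_0(p,\eta)>0$ with the following property. If $0<\delta,\varepsilon\le\varepsilon_0$ and a memoryless schedule has $|F(x)/x^p-1|\le\varepsilon$ on $[\delta,1]$, then*
$$\sum_{j=1}^N(d_j-1)\ge\frac{4-\eta}{\pi^2}\,\log\frac1\delta\,\log\frac1\varepsilon .$$

**Counting critical values.** A critical value of a rational function is the image of a point of the Riemann sphere at which the function is not locally injective. A function of degree $d$ has at most $2d-2$ of them. By the chain rule, their sets satisfy
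$$\mathrm{CV}(g\circ f)\subseteq \mathrm{CV}(g)\cup g(\mathrm{CV}(f)).\tag{2.1}$$
Let $m_p(\varepsilon)$ be the least number of distinct critical values of a real rational function, of any degree, that is within $\varepsilon$ of $x^p$ on $[0,1]$.

**Theorem 2.3 (Sharp count).**
$$\lim_{\varepsilon\to0}\frac{m_p(\varepsilon)}{\log^2(1/\varepsilon)}=\frac1{2\pi^2p}.$$

Stahl [16] proved that the best error on $[0,1]$ among real rational functions of degree at most $n$ is
$$\big(4^{1+p}\sin(\pi p)+o(1)\big)\,e^{-2\pi\sqrt{pn}}.\tag{2.2}$$
Theorem 2.3 says that the exponent stays the same when we drop the bound on the degree and only require at most $2n-2$ critical values.

**Corollary 2.4 (Composition does not improve Stahl's exponent).** *Consider all compositions of nonconstant real rational functions whose degrees satisfy $\sum_j(d_j-1)\le n$. The infimum of their errors in approximating $x^p$ on $[0,1]$ is $\exp(-(2\pi+o(1))\sqrt{pn})$.*

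All these lower bounds follow from one statement, which charges each scale of $x$ separately. Wherever $F(e^s)$ is finite and positive, write
$$\phi(s)=\tfrac1p\log F(e^s).$$
Approximating $x^p$ then means $\phi(s)\approx s$. Fix $\beta\in(0,\frac1{14})$ and put $\lambda=\beta^{-2}$. A *block* is a closed real interval of length $2\lambda$.

**Theorem 2.5 (Counting scale by scale).** *There is $L_0=L_0(p,\beta)$ with the following property. Let $F$ be a real rational function with $m$ distinct critical values, and let $I_1,\dots,I_B$ be blocks with disjoint interiors. Suppose that $\phi$ is defined on each $I_b$ and that $|\phi(s)-s|\le e^{-L_b}$ there, with $L_b\ge L_0$. Then*
$$m\ge(1-14\beta)\,\frac{2\lambda}{\pi^2}\sum_{b=1}^B L_b .$$

The proof sets two facts against each other. For $\alpha\in\{1,p\}$, define a cylinder, a kernel on it, and an $L^1$ norm with respect to area:
$$Z_\alpha=\mathbb C\big/\tfrac{2\pi i}{\alpha}\mathbb Z,\qquad k_\alpha(s)=\frac\alpha2\coth\frac{\alpha s}2,\qquad \|H\|_{Z_\alpha}=\int_{Z_\alpha}|H|\,dA .$$

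**First key fact (rational maps contract).** This is Thurston's inequality for quadratic differentials [5], written in logarithmic coordinates.

**Lemma 2.6 (Contraction).** *Let $F$ be a nonconstant real rational function with $m$ distinct critical values, and let $W=\mathrm{CV}(F)\cup\{F(0),F(\infty)\}$. Let $s_1,\dots,s_n$ be real numbers for which the values $F(e^{s_j})$ are finite, positive, distinct and outside $W$. There are at most $m+2$ homogeneous real linear conditions on $r\in\mathbb R^n$ which, together with $\sum_jr_j=0$, imply*
$$\Big\|\sum_j\frac{r_j}{\phi'(s_j)}\,k_p(\cdot-\phi(s_j))\Big\|_{Z_p}\le\Big\|\sum_jr_jk_1(\cdot-s_j)\Big\|_{Z_1}.$$

**Second key fact (fractional powers expand).** For the exact power, $\phi(s)=s$, the opposite inequality holds on a large subspace.

**Lemma 2.7 (Expansion).** *There are $c,K_0>0$, depending only on $p$ and $\beta$, with the following property. Let $I_1,\dots,I_B$ be blocks with disjoint interiors, and let $K_b\ge K_0$. In each $I_b$, place nodes $s_j$ within $(1-\beta)\lambda$ of its center and at mutual distances at least $\pi^2/K_b$. Suppose that real weights $r_j$ satisfy*
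$$\sum_{s_j\in I_b}r_js_j^\ell=0\qquad\text{for all }b\text{ and all integers }0\le\ell<\lceil2K_b/\beta\rceil .\tag{2.3}$$
*Then*
$$\Big\|\sum_jr_jk_p(\cdot-s_j)\Big\|_{Z_p}-\Big\|\sum_jr_jk_1(\cdot-s_j)\Big\|_{Z_1}\ge c\sum_bK_b^{-5}e^{-K_b}\sum_{s_j\in I_b}|r_j| .$$

**Key ideas in the proofs.** Both norms in Lemma 2.7 come from wrapping the function $\sum_j r_j/(s-s_j)$ around a cylinder. Wrapping loses mass through cancellation. Since $p<1$, the cylinder $Z_1$ is the thinner one, and it loses more.

For weights that oscillate at frequency $\xi$, the difference is about $e^{-\pi|\xi|}$. It exceeds an approximation error of $e^{-L}$ when $|\xi|<L/\pi$. Such weights have $L/\pi^2$ degrees of freedom per unit length, and each critical value of $F$ can remove only one of them. Full proofs are in the appendix.

## 3 Explicit polynomial construction

The matching schedule first orthogonalizes slowly. It then undoes the orthogonalization at a different speed. For small $h>0$, let
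$$\boxed{\begin{aligned}f(x)&=(1+h)x-hx^3,\\ g(x)&=x-x(1-x^2)\Big[\big(1-(1+h)^{-p}\big)(1-x^2)+\frac{h}{1-2h}\,x^2\Big].\end{aligned}}$$
Both polynomials fix $0$ and $1$. They are chosen so that
$$g'(1)=f'(1)^{-1},\qquad g'(0)=f'(0)^{-p}.$$
Near $1$, a step of $g$ therefore reverses a step of $f$. Near $0$, it reverses only a fraction $p$ of that step on the logarithmic scale. Below, $f^n$ and $g^n$ denote iterates.

> **Algorithm 1: memoryless fractional power.**
> **Input:** $G$ with $\|G\|\le1$, and parameters $h,\rho,n$.
> 1. Set $X\gets\rho G$.
> 2. Apply $f$ to $X$, $n$ times.
> 3. Apply $g$ to $X$, $n$ times.
> 4. **Return** $X/g^n(f^n(\rho))$.

The two scalar factors can be absorbed into the first and last polynomials, so this is a memoryless schedule of $2n$ steps.

**Theorem 3.1 (Two polynomials suffice).** *Let $A$ be sufficiently large in terms of $p$. For $\delta,\varepsilon\in(0,\frac12]$, put*
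$$h=\frac1{A\log(1/\varepsilon)},\qquad \rho=\varepsilon^A,\qquad n=\Big\lceil\frac1h\log\frac1{\delta^2\rho^3}\Big\rceil .$$
*Then $F(x)=g^n(f^n(\rho x))/g^n(f^n(\rho))$ is increasing on $[0,1]$ and satisfies $|F(x)/x^p-1|\le\varepsilon$ on $[\delta,1]$. The schedule has $O(\log\frac1\varepsilon\log\frac1{\delta\varepsilon})$ steps.*

The small step size is what produces the second logarithm. Near zero, the composition behaves like $x^p$ times a function that is periodic in $\log x$, with period of order $h$. We show that this function is analytic and bounded in a strip whose width does not depend on $h$. It is therefore constant up to an error $e^{-c/h}$.

## 4 Analysis: what memory buys

**With memory, the two costs add.** Newton's iteration for inverse roots [9, Chapter 7] can be written with the odd bivariate polynomials of [4]. We record this classical fact for comparison.

**Lemma 4.1 (Steps with memory).** *Let $p$ be rational, and write $2-p=a/b$ with positive integers $a,b$. Set*
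$$z_0=x,\qquad z_{n+1}=z_n+\tfrac1{2b}z_n\big(1-x^{2a}z_n^{2b}\big).$$
*Then $x^2z_n$ approximates $x^p$ to relative error $\varepsilon$ on $[\delta,1]$ after $O(\log\frac1\delta+\log\log\frac1\varepsilon)$ steps, and to error $\varepsilon$ on $[0,1]$ after $O(\log\frac1\varepsilon)$ steps. The last order is optimal among bivariate polynomial steps of bounded degree.*

For rational $p$, memory thus gives a quadratic saving on $[0,1]$. At a fixed, sufficiently large condition number the saving is exponential. Theorem 2.2 then requires $\Omega(\log\frac1\varepsilon)$ memoryless steps, against $O(\log\log\frac1\varepsilon)$ with memory.

**Comparison with the Muon$^p$ recurrence.** Algorithm 1 of [4] uses $z_0=x$ and $z_{n+1}=z_n+c(x-z_n^3)$, with a constant $c>0$. Take $x=(2+2cN)^{-3/2}$. Induction gives
$$0\le z_n\le(1+cn)x\le\tfrac12x^{1/3}\qquad(n\le N).$$
The error after $N$ steps is therefore at least $\frac12(2+2cN)^{-1/2}$. That recurrence needs $\Omega(\varepsilon^{-2})$ steps, so it is asymptotically much slower than our memoryless schedule.

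**Limitations.** The results are asymptotic and do not rank methods at a budget of five or six steps. Our schedule stores the spectrum in small deviations from $1$, which makes it unsuitable for bfloat16. The constant is sharp in Theorem 2.3 and Corollary 2.4, whereas for quintic schedules we match only the order. On $[\delta,1]$, Theorems 2.2 and 3.1 match in order when $\log\frac1\delta=\Omega(\log\frac1\varepsilon)$, and they leave a gap otherwise.

## 5 Related work

**Computing fractional spectral powers.** Our starting point is the impossibility lemma of Dong and Sawin [4]. Qi et al. [14] use coupled Newton–Schulz iterations, and Shumaylov et al. [15] use coupled rational iterations. Massena et al. [12] combine $G$ with its polar factor. Each of these methods keeps a second matrix, and our lower bounds show that doing so cannot be avoided without cost. Massena et al. also try odd polynomials fitted directly to the power and report a loss of accuracy caused by its curvature near zero. We know of no published lower bound for memoryless schedules beyond the degree bound.

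**Composite approximation.** The closest work is by Gawlik and Nakatsukasa [8]. They approximate roots on $[0,1]$ with error doubly exponential in the number of parameters, using rational layers that all read the input. For the sector function they obtain similar rates with univariate layers, which they call pure composites. Corollary 2.4 shows that pure composites achieve only a root-exponential rate for roots. The polynomial construction for cusps in [17] also uses a coupled iteration.

The exponent in (2.2) goes back to Ganelius [7] and Vyacheslavov, whose lower bounds are in terms of degree. Bishop and Lazebnik [3] control where the critical values of approximants lie, while we bound how many there must be.

**Sources of the techniques.** The contraction in Lemma 2.6 is Thurston's [5]. Epstein [6] combined it with a dimension count to bound the number of nonrepelling cycles by the number of critical orbits. What we add is the quantitative expansion estimate of Lemma 2.7 and its use in approximation. The periodic function in Section 3 is of the kind studied by Karlin and McGregor [11] for maps with two fixed points. The near-constancy of such functions is familiar from branching processes [2].

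## 6 Conclusion

Muon's memoryless loop can approximate every fractional power $p\in(0,1)$. With steps of degree at most five, the optimal length is $\Theta(\log^2(1/\varepsilon))$, because each step adds only boundedly many critical values. Three questions remain: the best constant for quintic steps, the exact order at small condition numbers, and how many reads of the initial matrix are needed to recover $O(\log(1/\varepsilon))$ steps.

## A Appendix: Proofs

We prove the two key facts, then Theorem 2.5 and the lower bounds that follow from it. The construction and Lemma 4.1 come last. Positive constants $c,C$ may change from line to line, and they depend only on $p$ and, where it appears, $\beta$.

Besides (2.2) and textbook facts, we use the Montgomery–Vaughan inequality [13]. It states that if the real numbers $s_j$ are at mutual distances at least $\gamma$, then
$$\int_{-T}^T\Big|\sum_jr_je^{-i\xi s_j}\Big|^2d\xi\ge\Big(2T-\frac{2\pi}\gamma\Big)\sum_j|r_j|^2 .\tag{A.1}$$

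### A.1 Proof of Lemma 2.6 (contraction)

Let $x_j=e^{s_j}$, $y_j=F(x_j)$ and $H(s)=\sum_jr_jk_1(s-s_j)$. Since $\sum_jr_j=0$, the function $H$ decays exponentially at both ends of $Z_1$, and
$$H(s)=e^{2s}q(e^s),\qquad q(x)=\frac1{x^2}\sum_j\frac{r_jx_j}{x-x_j}.$$
Hence $\int_{\mathbb C}|q|\,dA=\|H\|_{Z_1}<\infty$. Define the push-forward
$$q_*(y)=\sum_{F(x)=y}\frac{q(x)}{F'(x)^2}.$$
It is symmetric in the preimages of $y$, so it is a rational function of $y$, and it has real coefficients. The triangle inequality and a change of variables give
$$\int_{\mathbb C}|q_*|\,dA\le\int_{\mathbb C}|q|\,dA .\tag{A.2}$$
Being integrable, $q_*$ has only simple poles and is $O(|y|^{-3})$ at infinity. Its finite poles lie in $W\cup\{y_1,\dots,y_n\}$.

We require the residue of $q_*$ to vanish at each point of $W\setminus\{0,\infty\}$. These residues are linear in $r$. The set $W$ is closed under conjugation, and conjugate points have conjugate residues. So this imposes at most $|W|\le m+2$ real conditions.

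Assume they hold, and put $H_*(t)=p^2e^{2pt}q_*(e^{pt})$. This function is meromorphic on $Z_p$, tends to zero at both ends, and satisfies $\|H_*\|_{Z_p}=\int_{\mathbb C}|q_*|\,dA$. Its only possible poles are the points $\phi(s_j)$.

Among the preimages of $y_j$, only $x_j$ contributes a singular term. Thus $q_*$ has residue $r_j/(x_jF'(x_j))$ at $y_j$, and the residue of $H_*$ at $\phi(s_j)$ is
$$\frac{p\,y_jr_j}{x_jF'(x_j)}=\frac{r_j}{\phi'(s_j)}.$$
It follows that $H_*-\sum_j\frac{r_j}{\phi'(s_j)}k_p(\cdot-\phi(s_j))$ is entire and bounded, hence constant. Its limits at the two ends are negatives of each other, so the constant is zero. Now (A.2) is the claimed inequality. ∎

### A.2 Proof of Lemma 2.7 (expansion)

Put $R=\pi/p>\pi$ and $\kappa(v,w)=|v|+|w|-|v+w|$. The function $\kappa$ is nonnegative and $2$-Lipschitz in each argument.

We begin with a single block. Condition (2.3) is invariant under translation, so we may take the block to be $[-\lambda,\lambda]$. Write $K=K_b$, $M=\lceil2K/\beta\rceil$ and $\|r\|=\sum_j|r_j|$, and define
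$$Q(s)=\sum_j\frac{r_j}{s-s_j},$$
$$\mathcal R=\{|\operatorname{Re}s|<\lambda,\ |\operatorname{Im}s|<R\},\qquad \mathcal S=\{|\operatorname{Re}s|<\lambda,\ 0<\operatorname{Im}s<2\pi\},$$
$$\mathcal T=\int_{\mathbb C\setminus\mathcal R}|Q|\,dA,\qquad\mathcal K=\int_{\mathcal S}\kappa\big(Q(s),Q(s-2\pi i)\big)\,dA .$$
Steps 1–4 show that, for large $K$,
$$\mathcal K-4\mathcal T\ge cK^{-5}e^{-K}\|r\|.\tag{A.3}$$

**Step 1: decay far from the block.** The vanishing moments give $Q(s)=s^{-M}\sum_jr_js_j^M/(s-s_j)$. We have $(1-\beta)^M\le e^{-2K}$, $\beta\lambda\ge1$ and $M\ge3$. Therefore
$$|Q(s)|\le e^{-2K}(\lambda/|s|)^3\|r\|\qquad(|s|\ge\lambda).\tag{A.4}$$

**Step 2: size on the line $\operatorname{Im}s=\pi$.** Let $\hat r(\xi)=\sum_jr_je^{-i\xi s_j}$. In the upper half-plane,
$$Q(s)=-i\int_0^\infty\hat r(\xi)e^{i\xi s}\,d\xi .\tag{A.5}$$
By Plancherel's theorem, for $t>0$,
$$J(t)^2:=\int_{\mathbb R}|Q(\sigma+it)|^2d\sigma=2\pi\int_0^\infty|\hat r(\xi)|^2e^{-2t\xi}\,d\xi .$$
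Write $J=J(\pi)$. Apply (A.1) with $\gamma=\pi^2/K$ and $T=K/\pi+1$. Since $|\hat r|$ is even, we get $\int_0^T|\hat r|^2\ge\sum_jr_j^2$. The block contains at most $CK$ nodes, so
$$\|r\|\le C\sqrt K\,e^KJ.\tag{A.6}$$

**Step 3: the tail is small.** Let $\xi_0=M/(e^2\lambda)\ge cK$. For $0\le\xi\le\xi_0$, Taylor's theorem and the vanishing moments give
$$|\hat r(\xi)|\le\frac{(\xi\lambda)^M}{M!}\|r\|\le e^{-M}\|r\|\le e^{-2K}\|r\|.$$
Split the Plancherel integral at $\xi_0$ and use (A.6). For $t\ge R$, this gives
$$J(t)^2\le Ce^{-4K}\|r\|^2+e^{-2(R-\pi)\xi_0}J^2\le Ce^{-cK}J^2 .$$
Here we have used $p<1$.

The complement of $\mathcal R$ is covered by $\{|s|\ge\lambda\}$ and $\{|s|<\lambda,\ |\operatorname{Im}s|\ge R\}$. On the first set, use (A.4) and (A.6). On the second, use Cauchy–Schwarz along horizontal lines and the symmetry $Q(\bar s)=\overline{Q(s)}$. We obtain
$$\mathcal T\le Ce^{-cK}J.\tag{A.7}$$

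**Step 4: the cancellation is large.** Suppose $\operatorname{Im}s\ge\pi-1/K\ge2$. Split (A.5) at $\xi=K$, and apply Cauchy–Schwarz and (A.6):
$$|Q(s)|\le e\int_0^K|\hat r(\xi)|e^{-\pi\xi}d\xi+\|r\|\int_K^\infty e^{-2\xi}d\xi\le C\sqrt K\,J .$$
The same argument, with an extra factor $\xi$, gives $|Q'(s)|\le CK^{3/2}J$.

Closing the contour upward shows that $\int_{\mathbb R}Q(\sigma+i\pi)^2d\sigma=0$. Taking real parts, we find
$$\int_{\mathbb R}\big(\operatorname{Im}Q(\sigma+i\pi)\big)^2d\sigma=J^2/2 .$$
By (A.4) and (A.6), the range $|\sigma|\ge\lambda$ contributes at most $J^2/4$ when $K$ is large. Hence some $s_*=\sigma_*+i\pi$ with $|\sigma_*|<\lambda$ has $|\operatorname{Im}Q(s_*)|\ge cJ$.

Put $w=Q(s_*)$. Then $Q(s_*-2\pi i)=\bar w$, and
$$\kappa(w,\bar w)=2\big(|w|-|\operatorname{Re}w|\big)\ge\frac{(\operatorname{Im}w)^2}{|w|}\ge cK^{-1/2}J .$$
On the strip $|\operatorname{Im}s-\pi|\le1/K$, the integrand of $\mathcal K$ is $CK^{3/2}J$-Lipschitz. It therefore remains at least $cK^{-1/2}J$ on a disc of radius $cK^{-2}$ about $s_*$. At least half of this disc lies in $\mathcal S$, so $\mathcal K\ge cK^{-9/2}J$. Together with (A.7) and (A.6), this proves (A.3).

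**Step 5: adding the blocks.** Attach a subscript $b$ to the objects above, translated to $I_b$, and now let $Q=\sum_bQ_b$. This function is integrable on $\mathbb C$ by (A.4). The partial fraction expansion of $\coth$ gives
$$H_\alpha(s):=\sum_jr_jk_\alpha(s-s_j)=\sum_{\nu\in\mathbb Z}Q(s+2\pi i\nu/\alpha).$$

For $\alpha=p$, integrate over $|\operatorname{Im}s|<R$ and separate the term $\nu=0$:
$$\|H_p\|_{Z_p}\ge\int_{\mathbb C}|Q|-2\int_{|\operatorname{Im}s|\ge R}|Q|\ge\int_{\mathbb C}|Q|-2\sum_b\mathcal T_b .$$
For $\alpha=1$, integrate over $0<\operatorname{Im}s<2\pi$ and keep the cancellation between $\nu=0$ and $\nu=-1$:
$$\|H_1\|_{Z_1}\le\int_{\mathbb C}|Q|-\sum_b\int_{\mathcal S_b}\kappa\big(Q(s),Q(s-2\pi i)\big).$$

Fix $b'$. The sets $\mathcal S_b$ and $\mathcal S_b-2\pi i$ with $b\ne b'$ are pairwise disjoint and lie outside $\mathcal R_{b'}$. By the Lipschitz property of $\kappa$, replacing $Q$ by $Q_b$ on each $\mathcal S_b$ changes the last sum by at most $2\sum_{b'}\mathcal T_{b'}$. Therefore
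$$\|H_p\|_{Z_p}-\|H_1\|_{Z_1}\ge\sum_b(\mathcal K_b-4\mathcal T_b),$$
and (A.3) finishes the proof. ∎

### A.3 Proof of Theorem 2.5

We first need a continuity estimate. For real $s,t$ with $0<\eta=|s-t|\le1$,
$$\|k_p(\cdot-t)-k_p(\cdot-s)\|_{Z_p}\le C\eta\log(e/\eta).\tag{A.8}$$
Indeed, on the strip $|\operatorname{Im}w|\le R$ we have
$$|k_p(w)|\le C(1+|w|^{-1}),\qquad|k_p'(w)|\le C(1+|w|^{-2})e^{-p|\operatorname{Re}w|}.$$
Integrating the first bound within distance $2\eta$ of $s$, and using the second elsewhere, gives (A.8).

**Choosing the nodes.** The hypothesis forces $F$ to be nonconstant. Set $K_b=(1-\beta)L_b$. Within $(1-\beta)\lambda$ of the center of $I_b$, place
$$n_b=\Big\lfloor\frac{2(1-\beta)\lambda K_b}{(1+\beta)\pi^2}\Big\rfloor$$
open windows of length $\beta\pi^2/K_b$, separated by gaps of length $\pi^2/K_b$.

By the mean value theorem, each window contains a point at which $|\phi'-1|<L_be^{-L_b}/\beta$. This is an open condition. We can therefore choose such a point $s_j$ in each window with $F(e^{s_j})\notin W$.

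Put $t_j=\phi(s_j)$ and $r_j'=r_j/\phi'(s_j)$. For large $L_0$, the $t_j$ are distinct, and for $s_j\in I_b$ we have
$$|t_j-s_j|\le e^{-L_b},\qquad|r_j'-r_j|\le CL_be^{-L_b}|r_j| .$$

**The linear conditions.** We impose three groups of conditions on $r$:

- the at most $m+2$ conditions of Lemma 2.6;
- the moment conditions (2.3), which include $\sum_{s_j\in I_b}r_j=0$ for each $b$;
- the $B$ conditions $\sum_{s_j\in I_b}r_j'=0$.

We claim that they force $r=0$. Let $o_b$ be the center of $I_b$. Both $r$ and $r'$ sum to zero on each block. So, with all sums taken over $s_j\in I_b$,
$$\begin{aligned}\sum r_j'k_p(\cdot-t_j)-\sum r_jk_p(\cdot-s_j)={}&\sum r_j'\big[k_p(\cdot-t_j)-k_p(\cdot-s_j)\big]\\&+\sum(r_j'-r_j)\big[k_p(\cdot-s_j)-k_p(\cdot-o_b)\big].\end{aligned}$$
By (A.8), the first bracket has norm at most $CL_be^{-L_b}$. Applying (A.8) in at most $\lceil\lambda\rceil$ steps shows that the second has norm at most $C$. The whole expression thus has norm at most $CL_be^{-L_b}\sum|r_j|$.

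Combining this with Lemmas 2.6 and 2.7 gives
$$\sum_b\Big(cK_b^{-5}e^{-(1-\beta)L_b}-CL_be^{-L_b}\Big)\sum_{s_j\in I_b}|r_j|\le0 .$$
For large $L_0$, every coefficient in parentheses is positive. Hence $r=0$.

**The count.** There must be at least as many conditions as unknowns, so
$$m+2\ge\sum_b\big(n_b-\lceil2K_b/\beta\rceil-1\big).$$
Since $2K_b/\beta=2\lambda\beta K_b$, each summand is at least
$$\frac{2\lambda K_b}{\pi^2}(1-2\beta-\pi^2\beta)-3\ \ge\ (1-13\beta)\frac{2\lambda L_b}{\pi^2}-3\ \ge\ (1-14\beta)\frac{2\lambda L_b}{\pi^2}+2 ,$$
again for large $L_0$. This proves the theorem. ∎

### A.4 Proofs of Theorem 2.3, Corollary 2.4, Theorem 2.1(1) and Theorem 2.2

Write $L=\log(1/\varepsilon)$. Fix $\alpha>0$, and suppose that a real rational function $F$ satisfies
$$|F(x)/x^p-1|\le3\varepsilon x^{-\alpha}\qquad(\varepsilon^{1/\alpha}\le x\le1).$$
Take $I_b=[-2\lambda b,-2\lambda(b-1)]$ and $L_b=L-2\lambda\alpha b-\log(6/p)$, for those $b\ge1$ with $L_b\ge L_0$. On $I_b$, the relative error is at most $\frac p2e^{-L_b}\le\frac12$, which gives $|\phi(s)-s|\le e^{-L_b}$. Also $2\lambda\sum_bL_b=L^2/(2\alpha)-O(L)$. Apply Theorem 2.5, and let $\varepsilon\to0$ and then $\beta\to0$. The number $m$ of critical values of $F$ satisfies
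$$m\ge(1-o(1))\frac{L^2}{2\pi^2\alpha}.\tag{A.9}$$

**Theorem 2.3.** The lower bound is (A.9) with $\alpha=p$. For the upper bound, (2.2) provides an approximant of degree $n=(1+o(1))L^2/(4\pi^2p)$. It has at most $2n-2$ critical values. ∎

**Corollary 2.4.** By (2.1), each such composition has at most $2n$ critical values. If its error is at most $\exp(-(2\pi+\eta)\sqrt{pn})$ for a fixed $\eta>0$, this contradicts Theorem 2.3 once $n$ is large. By (2.2), a single function of degree at most $n+1$ attains the stated rate. ∎

**Theorem 2.1(1).** We use oddness by passing to $u=x^2$. Write $f_j(x)=xP_j(x^2)$, and set $f_j^\sharp(u)=uP_j(u)^2$. Then
$$F^\sharp(u):=F(\sqrt u)^2=f_N^\sharp\circ\dots\circ f_1^\sharp(u).$$
Each $f_j^\sharp$ fixes $0$ and $\infty$, and its derivative is $P_j\,(P_j+2uP_j')$. The zeros of $P_j$ are mapped to $0$, so $f_j^\sharp$ has at most $(d_j-1)/2$ critical values other than $0$ and $\infty$. By (2.1), the number $m$ of critical values of $F^\sharp$ obeys
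$$m\le2+\tfrac12\sum_j(d_j-1).\tag{A.10}$$
If the schedule has error at most $\varepsilon$, then $|F^\sharp(u)/u^p-1|\le3\varepsilon u^{-p/2}$ for $\varepsilon^{2/p}\le u\le1$. Apply (A.9) with $\alpha=p/2$ and compare with (A.10). ∎

**Theorem 2.2.** Here $F^\sharp$ has relative error at most $3\varepsilon$ on $[\delta^2,1]$. Use Theorem 2.5 with $B=\lfloor\log(1/\delta)/\lambda\rfloor$ blocks and $L_b=L-\log(6/p)$. It gives
$$m\ge(1-14\beta)\,\frac2{\pi^2}\Big(\log\frac1\delta-\lambda\Big)\Big(L-\log\frac6p\Big).$$
Choose $\beta$ small in terms of $\eta$, then choose $\varepsilon_0$ small, and apply (A.10). ∎

### A.5 Proofs of Theorem 3.1 and Theorem 2.1(2)

We take $h$ small in terms of $p$. No constant below depends on $h$, $\rho$, $n$ or $\delta$. On $[0,1]$ we have $f',g'=1+O(h)$, so $f$ and $g$ are increasing bijections of $[0,1]$. In particular, $F$ is increasing.

**Step 1: a coordinate in which both maps are nearly translations.** With $u=x^2$, both polynomials have the form $x(1+(1-u)w(u))$, where
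$$w_f=h,\qquad w_g=-h\big(p+(1-p)u\big)+O(h^2).$$
Use the coordinate $z=\log\frac u{1-u}$, so that $u(z)=e^z/(1+e^z)$. The identity
$$1-u\big(1+(1-u)w\big)^2=(1-u)\big(1-2uw-u(1-u)w^2\big)$$
shows that each map becomes $z\mapsto z+\Phi(u(z))$, where
$$\Phi(u)=2\log\big(1+(1-u)w\big)-\log\big(1-2uw-u(1-u)w^2\big).$$
Call the two resulting maps $\tilde f$ and $\tilde g$. On $|u|\le2$, each $\Phi$ is holomorphic and equals $2w+O(h^2)$. Hence $|\Phi|+|\Phi'|\le Ch$ on $|u|\le1$. With $\tau=2\log(1+h)\in[h,2h]$, direct evaluation gives
$$\Phi_f(0)=\tau,\qquad\Phi_g(0)=-p\tau,\qquad\Phi_f(1)=-\Phi_g(1)=-\log(1-2h).$$

Let $\Sigma_\theta=\{|\operatorname{Im}z|\le\theta\}$. On $\Sigma_{\pi/2}$ we have $\operatorname{Re}e^z\ge0$, and therefore
$$|u|\le\min(1,e^{\operatorname{Re}z}),\qquad|1-u|\le\min(1,e^{-\operatorname{Re}z}),\qquad\operatorname{Re}u\ge0.$$
Since $du/dz=u(1-u)$, the following estimates hold on $\Sigma_{\pi/2}$:

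- (a) Both maps move $z$ by $O(h)$, with $\operatorname{Re}(\tilde f(z)-z)\ge h$ and $\operatorname{Re}(\tilde g(z)-z)\le-ph$.
- (b) $|\tilde f'(z)-1|+|\tilde g'(z)-1|\le Che^{-|\operatorname{Re}z|}$.
- (c) $|\tilde f(z)-z-\tau|+|\tilde g(z)-z+p\tau|\le Che^{\operatorname{Re}z}$.
- (d) $|\tilde g(\tilde f(z))-z|\le Che^{-\operatorname{Re}z}$, provided that $\tilde f(z)\in\Sigma_{\pi/2}$.

**Step 2: bounded distortion.** Let $z_0,z_1,\dots$ be an orbit of either map, followed for as long as it stays in $\Sigma_{\pi/2}$. By (a), the real parts are monotone and at least $ph$ apart. Hence $\sum_jhe^{-|\operatorname{Re}z_j|}\le C$.

Both maps preserve $\mathbb R$, so integrating (b) along a vertical segment gives
$$|\operatorname{Im}z_{j+1}|\le\big(1+Che^{-|\operatorname{Re}z_j|}\big)|\operatorname{Im}z_j|.$$
Induction and the chain rule now yield a constant $D=D(p)\ge2$ with the following property. For $\theta\le\pi/(2D)$, every iterate of $\tilde f$ or of $\tilde g$ maps $\Sigma_\theta$ into $\Sigma_{D\theta}$, and its derivative there has modulus in $[D^{-1},D]$.

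**Step 3: the limit map.** Fix $\theta=\pi/(2D^3)$ and $\gamma=D^{-2}$. The maps $T_n=\tilde g^n\circ\tilde f^n$ send $\Sigma_\theta$ into $\Sigma_{D^2\theta}$ and satisfy $\gamma\le|T_n'|\le D^2$.

For $z\in\Sigma_\theta$, the points $z_n=\tilde f^n(z)$ and $\tilde g(\tilde f(z_n))$ lie in $\Sigma_{D^2\theta}$, where $\tilde g^n$ is $D$-Lipschitz. So (d) and (a) give
$$|T_{n+1}(z)-T_n(z)|\le Che^{-\operatorname{Re}z-nh}.$$
Thus $T_n$ converges locally uniformly to a map $T$ that is holomorphic inside $\Sigma_\theta$, and
$$|T(z)-T_n(z)|\le Ce^{-\operatorname{Re}z-nh}.\tag{A.11}$$
The case $n=0$ gives $|T(0)|\le C$. The map $T$ is $D^2$-Lipschitz, and on $\mathbb R$ it is real with slope at least $\gamma$. Therefore
$$\operatorname{Re}T(z)\le C+\gamma\operatorname{Re}z\qquad(z\in\Sigma_\theta,\ \operatorname{Re}z\le1).\tag{A.12}$$

**Step 4: the periodic term is nearly constant.** Letting $n\to\infty$ in $T_{n+1}=\tilde g\circ T_n\circ\tilde f$ gives $T=\tilde g\circ T\circ\tilde f$ on $\Sigma_{\theta/D}$. Let $z$ lie in this strip, with $\operatorname{Re}z\le0$. By (c), (A.12) and the Lipschitz bound,
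$$T(z)=T(z+\tau)-p\tau+O\big(he^{\gamma\operatorname{Re}z}\big).$$
So $E(z)=T(z)-pz$ satisfies $|E(z+\tau)-E(z)|\le Che^{\gamma\operatorname{Re}z}$. Since $\tau\ge h$, summing a geometric series shows that $\omega(z)=\lim_{j\to\infty}E(z-j\tau)$ exists and that
$$|E(z)-\omega(z)|\le Ce^{\gamma\operatorname{Re}z}\qquad(\operatorname{Re}z\le0).$$

The function $\omega$ is holomorphic inside $\Sigma_{\theta/D}$, real on $\mathbb R$, and $\tau$-periodic. The last inequality, applied for $-\tau\le\operatorname{Re}z\le0$, shows that $|\omega|\le C$. Shifting the contour bounds its $k$th Fourier coefficient by $Ce^{-2\pi|k|\theta/(D\tau)}$.

Hence $\omega=\omega_0+O(e^{-c/h})$ on $\mathbb R$, for a real constant $\omega_0$ with $|\omega_0|\le C$. Together with (A.11), this gives, for real $z\le0$,
$$|T_n(z)-pz-\omega_0|\le C\big(e^{-c/h}+e^{\gamma z}+e^{-z-nh}\big).\tag{A.13}$$

**Step 5: returning to $x$.** Let $x\in[\delta,1]$ and $z=\log\frac{\rho^2x^2}{1-\rho^2x^2}$. Since $\rho\le\frac12$, we have $z\le0$, $e^z\le2\rho^2$ and $e^{-z}\le(\rho\delta)^{-2}$. Set
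$$\Delta=e^{-c/h}+\rho^{2\gamma}+\rho^{2p}+(\rho\delta)^{-2}e^{-nh}.$$
With the parameters of the theorem, $\Delta\le4\varepsilon^{cA}$ for some $c=c(p)>0$. By (A.13), $e^{T_n(z)}\le C\rho^{2p}$. Therefore $X=g^n(f^n(\rho x))$ satisfies
$$2\log X=T_n(z)-\log\big(1+e^{T_n(z)}\big)=2p\log(\rho x)+\omega_0+O(\Delta).$$
Subtracting the same identity at $x=1$ gives $\log F(x)=p\log x+O(\Delta)$. If $A$ is large enough, then $h$ is as small as we required, and the relative error is at most $\varepsilon$ for every $\varepsilon\le\frac12$. This proves Theorem 3.1. ∎

For Theorem 2.1(2), take $\delta=\varepsilon^{1/p}$. On $[0,\delta]$, monotonicity places both $F(x)$ and $x^p$ in $[0,2\varepsilon]$. The error on $[0,1]$ is thus at most $2\varepsilon$, after $O(\log^2\frac1\varepsilon)$ steps. Replace $\varepsilon$ by $\varepsilon/2$. ∎

### A.6 Proof of Lemma 4.1

Put $w_n=x^{a/b}z_n$. Then $x^2z_n=x^pw_n$, $w_0=x^{3-p}$ and $w_{n+1}=\psi(w_n)$, where
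$$\psi(w)=w+\tfrac1{2b}w(1-w^{2b}).$$
The map $\psi$ is increasing on $[0,1]$. It satisfies $\psi(w)>w$ on $(0,1)$, $\psi'(0)>1$, $\psi(1)=1$ and $\psi'(1)=0$. Starting from $w_0\ge\delta^3$, the iterates reach any fixed neighborhood of $1$ in $O(\log\frac1\delta)$ steps and then converge quadratically. This gives the bound on $[\delta,1]$. For the bound on $[0,1]$, take $\delta=\varepsilon^{1/p}$ and note that $0\le w_n\le1$.

Conversely, let a polynomial $P$ be within $\varepsilon\le\frac13$ of $x^p$ on $[0,1]$. Then $P((3\varepsilon)^{1/p})-P(0)\ge\varepsilon$, so $\max_{[0,1]}|P'|\ge c\,\varepsilon^{1-1/p}$. Markov's inequality
$$\max_{[0,1]}|P'|\le2(\deg P)^2\max_{[0,1]}|P|$$
then forces $\log\deg P=\Omega(\log\frac1\varepsilon)$. Since $N$ bivariate steps of total degree at most $d$ produce a polynomial of degree at most $d^N$, we obtain $N=\Omega(\log\frac1\varepsilon)$. ∎
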